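# Subquadratically Many Task-Specific Parameters Cannot Shorten Adaptation on Gaussian Linear Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a meta-learner save adaptation steps by adapting more parameters? We answer this for noisy linear regression in $d$ dimensions, with an isotropic Gaussian task prior, isotropic Gaussian inputs, and a number of examples proportional to $d$. The learner may use any shared network, inner loss and optimizer, provided that each of its $L$ steps reads the data through a sum of $k$-dimensional per-example vectors with $O(\log d)$ bits per entry. If $kL\log d=o(d^2)$ and the noise level is fixed, its risk is asymptotically at least an explicit value $v_L$. For fixed $L$, plain gradient descent on $d$ parameters attains $v_L$. With about $d^2/2$ parameters and a learned loss, one step attains the Bayes risk. For fixed $L$ we extend the lower bound to smooth generalized linear likelihoods, including logistic classification, where it coincides with the state evolution of Bayes approximate message passing. Both bounds follow from a multi-round communication lower bound that places no restriction on the form of the messages.

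## 1 Introduction

A gradient-based meta-learner spends two resources on each new task: the parameters it adapts and the steps it takes. The shared network, the prior and the optimizer are paid for once, during meta-training.

Chen et al. [1] designed their shrinkage method for a regime with little data, few adapted modules and many steps. Long horizons make meta-training expensive, and much of their method addresses that cost. It is not evident that the cost is necessary. Finn and Levine [2] showed that one gradient step on a large enough network can approximate any learning algorithm. One might therefore expect a gradual trade, in which a better architecture with more adapted parameters needs fewer steps.

Optimization lower bounds do not settle the matter. They assume that the algorithm multiplies vectors by the data matrix. The per-example gradient of a meta-learned network can be an arbitrary nonlinear function of the example.

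In this paper we show that no gradual trade exists for Gaussian linear tasks. Take $N=\alpha d$ examples and a fixed noise variance $\nu^2\in(0,1]$, and define

$$v_0=1,\qquad v_{\ell+1}=\Big(1+\frac{\alpha}{\nu^2+v_\ell}\Big)^{-1}. \tag{1}$$

Consider a learner that takes $L$ steps on $k$ parameters, with per-example gradients stored at logarithmic precision. If $kL\log d=o(d^2)$, its excess risk is at least $(1-o(1))v_L$. For fixed $L$, gradient descent on the ordinary MAP objective reaches this value. Raising $k$ from $d$ to $d^{1.99}$ therefore gains nothing asymptotically, whatever the shared network computes. When $N=d$, coming within a factor two of the Bayes risk takes at least $1/(2\nu)-1$ steps. At $k\approx d^2/2$, a single step on a learned loss suffices.

In summary, we determine the optimal fixed-horizon risk for these tasks below the quadratic threshold, and locate that threshold up to a logarithm. We then prove a fixed-horizon lower bound for every generalized linear likelihood whose logarithm has a bounded second derivative.

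### 1.1 Related Work

The closest results are those of Celentano, Montanari and Wu [3] and Montanari and Wu [4]. They prove that Bayes approximate message passing (AMP) [5] is optimal at each fixed iteration among general first-order methods. Such methods multiply a bounded number of vectors by the data matrix and its transpose, and apply separable Lipschitz maps. We obtain the same bound for arbitrary per-example statistics of almost quadratic dimension. Their results allow general product priors, whereas ours need a Gaussian prior. Pedregosa and Scieur [6] derive average-case optimal polynomial iterations, on which our upper bound is modeled. Braverman et al. [7] prove lower bounds for adaptive matrix-vector queries.

In distributed optimization, Arjevani and Shamir [8] prove multi-round lower bounds under a structural assumption on the iterates. They also prove a quadratic communication bound for unrestricted protocols with one round. Work on distributed estimation [9, 10] trades risk against the number of bits sent. Quadratic memory bounds are known for streaming regression [11, 12]. To our knowledge, no earlier result gives the exact risk per round for unrestricted messages of subquadratic size.

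In meta-learning and nearby areas, Wagstaff et al. [13] bound the dimension that sum pooling needs to represent all set functions. Abbe et al. [14] show that the power of gradient descent on arbitrary models depends on gradient precision. Pan et al. [15] trade stored warm starts against steps of a fixed optimizer.

Our proof borrows several ideas. Applying the van Trees inequality to a transcript follows Barnes, Han and Özgür [10]. Flattening a posterior covariance with a weak Gaussian observation is due to Eldan [16], in the form given by El Alaoui and Montanari [17]. The use of many replicas to gain uniformity appears in Subag [18]. Controlling adaptive choices by mutual information follows Russo and Zou [19]. Identifying a local field through a Stein identity follows Chatterjee [20].

## 2 Adaptation from Summed Gradients

A task provides examples $(x_i,y_i)_{i\le N}$. A *learner* with $k$ parameters, $L$ steps and precision $Q$ is any procedure of the following form.

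> **Algorithm 1: A general learner.**
>
> For $\ell=1,\dots,L$:
> 1. Using $S_1,\dots,S_{\ell-1}$, choose measurable maps $\psi_{\ell,i}$ with values in $\{-Q,\dots,Q\}^k$.
> 2. Observe $S_\ell=\sum_{i=1}^N\psi_{\ell,i}(x_i,y_i)$.
>
> On a test input $x$, output any measurable function $\hat y$ of $(S_1,\dots,S_L,x)$.

The learner may be randomized, knows the task distribution, and has unlimited computation. Its *budget* is

$$B=kL\log(2NQ+1).$$

When $N$ and $Q$ are polynomial in $d$, we have $B=O(kL\log d)$.

To recover gradient-based meta-learning, let $\psi_{\ell,i}$ be the gradient of the loss on example $i$ with respect to the $k$ adapted parameters, stored in fixed point. The scale of the grid may depend on the coordinate and on the past. Dependence on $i$ permits mini-batches. Momentum, Adam, learned preconditioners and the proximal shrinkage updates of [1] only process the sums, so they are covered. Shared parameters are not counted.

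Some precision limit is needed, since one real number can encode a data set. The substantive restriction is that examples interact only through sums. General attention between training examples is outside the model.

## 3 A Gaussian Task Model

We take the hierarchical model of [1] with one task-specific module that enters linearly, and normalize its prior:

$$\theta\sim\mathcal N(0,I_d),\qquad x_i\sim\mathcal N(0,I_d/d),\qquad z_i=\langle x_i,\theta\rangle,\qquad y_i\sim p(\cdot\mid z_i).$$

The inputs and $\theta$ are independent, and the labels are conditionally independent. A test example is drawn in the same way. The learner's own parameters need bear no relation to $\theta$.

**Assumption 1.** Labels lie in a closed subset of $\mathbb R$, and $p(y\mid z)$ is a positive density with respect to a fixed $\sigma$-finite measure. The score $s=\partial_z\log p$ and its derivative $s'=\partial_z s$ are jointly continuous, and $|s'|\le\Gamma$ for some $\Gamma\ge1$.

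Logistic and probit classification satisfy this assumption. So does *regression*, in which $y\sim\mathcal N(z,\nu^2)$ with $0<\nu\le1$ and $\Gamma=\nu^{-2}$.

Our bounds are expressed through a scalar experiment. Let $z,G$ be independent standard normal variables, let $y\sim p(\cdot\mid z)$, and put $h_\gamma=\gamma z+\sqrt\gamma\,G$. Define

$$F(\gamma)=\mathbb E\big[\mathbb E[s(y,z)\mid y,h_\gamma]^2\big],\qquad \gamma_0=0,\qquad \gamma_{\ell+1}=\alpha F(\gamma_\ell). \tag{2}$$

This is the state evolution of Bayes AMP [3, 5]. For regression, $F(\gamma)=(\nu^2+(1+\gamma)^{-1})^{-1}$, so $v_\ell=1/(1+\gamma_\ell)$.

## 4 Trading Parameters for Steps

### 4.1 Regression

Write $R=\mathbb E(\hat y-\langle x,\theta\rangle)^2$ for the excess risk on a new task.

**Theorem 1.** *For every $\bar\alpha$ there is a constant $C$ with the following property. In regression with $\alpha=N/d\le\bar\alpha$ and $0<\nu\le1$, every learner with $L$ steps and budget $B$ satisfies*

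$$R\ \ge\ v_L\Big(1-C\nu^{-5}(B/d^2)^{1/15}\Big).$$

The constant does not depend on $L$. The next result shows that neither the value $v_L$ nor the quadratic scale can be improved.

**Proposition 1.** *In regression, fix $\nu$ and $L$, and let $d\to\infty$ with $N/d\to\alpha>0$. The following hold with $Q=d^4$.*

*(a) Gradient descent from zero on $\frac12\sum_i(y_i-\langle x_i,w\rangle)^2+\frac{\nu^2}2|w|^2$, with $L$ suitable deterministic step sizes, has $k=d$ and $R\to v_L$.*

*(b) A one-step learner with $k=d(d+3)/2$ has $R\to v_\infty:=\lim_\ell v_\ell$, which is the limiting Bayes risk.*

| Adapted parameters | Optimal limiting risk after $L$ steps | Attained by |
|---|---|---|
| $d\le k=o(d^2/\log d)$ | $v_L$ | gradient descent on the MAP objective |
| $k\ge d(d+3)/2$ | $v_\infty$ | one step on a learned loss |

*Table 1: Regression with $\alpha,\nu,L$ fixed and $Q=d^4$.*

**Corollary 1.** *In regression with $N=d$, suppose that $\nu^{-75}B=o(d^2)$. Then $R\ge(1-o(1))/(L+1)$, uniformly in $L$. If $\nu$ is fixed and $\limsup R\le2v_\infty$, then $\liminf L\ge1/(2\nu)-1$.*

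*Proof.* At $\alpha=1$, (1) gives $1/v_{\ell+1}\le1+1/v_\ell$, so $v_L\ge1/(L+1)$. The fixed point satisfies $v_\infty^2+\nu^2v_\infty=\nu^2$, so $v_\infty\le\nu$. Apply Theorem 1. ∎

### 4.2 General likelihoods

**Theorem 2.** *Fix $L$ and a likelihood satisfying Assumption 1. Let $d\to\infty$ with $N/d\to\alpha>0$, and take any learners with $L$ steps and $B=o(d^2)$.*

*(a) Every estimate $\hat\theta$ computed from the sums satisfies*

$$\liminf\ \mathbb E|\hat\theta-\theta|^2/d\ \ge\ 1/(1+\gamma_L).$$

*(b) If predictions lie in a compact set $\mathcal A\subset\mathbb R$ and $\mathcal L$ is bounded and continuous on $\mathcal A\times\mathbb R$, then*

$$\liminf\ \mathbb E\,\mathcal L(\hat y,\langle x,\theta\rangle)\ \ge\ \mathbb E\min_{a\in\mathcal A}\mathbb E[\mathcal L(a,z)\mid h_{\gamma_L}].$$

Part (b) covers classification error, by taking $\mathcal L(a,z)=\mathbb P(y\ne a\mid z)$. If $p(y\mid z)$ is even in $z$, then $F(0)=0$ and every $\gamma_\ell$ vanishes. In that case no bounded horizon gives an asymptotic advantage over ignoring the training data.

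### 4.3 Reduction to communication

A *protocol* has $P$ blocks $D_1,\dots,D_P$ of $n$ examples each. In every round the blocks simultaneously publish messages. Each message is a measurable function of its block and of the earlier rounds. Let $\Pi_\ell$ be the transcript after round $\ell$. Call the protocol *short* if $n\le d$ and $\Pi_L$ takes at most $e^{n^2}$ values.

**Proposition 2.** *In regression, consider a short $L$-round protocol with $(P-1)n\le\alpha d\le\bar\alpha d$. Every prediction based on $(\Pi_L,x)$ satisfies*

$$R\ge v_L\big(1-C\nu^{-5}(n/d)^{1/5}\big),$$

*where $C$ depends only on $\bar\alpha$.*

*Proof of Theorem 1.* Fix the learner's random seed and put $n=\lceil((\bar\alpha+1)dB)^{1/3}\rceil$. If $n>d$, the claim is vacuous for large $C$. Otherwise split the data into $P=\lceil N/n\rceil\le(\bar\alpha+1)d/n$ blocks, padding the last one with unused examples. Let each block publish its part of each sum. There are at most $e^{PB}\le e^{n^2}$ transcripts, and $n/d\le C(B/d^2)^{1/3}$. Apply Proposition 2. ∎

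The proof of Proposition 2 tracks the Fisher information of the transcript. Let $X_b$ be the input matrix of block $b$, and let $s_b\in\mathbb R^n$ collect its scores. The block contributes $\mathbb E[X_b^\top s_b\mid\theta,\Pi_\ell]$ to the score of the transcript.

The block does not know $s_b$, because $s_b$ depends on $\theta$. It can send $X_b^\top$ times its best prediction of $s_b$. The unpredicted part could point in many directions, and a short message cannot describe $X_b^\top$ on enough of them. Lemma 1 makes this precise. The quality of the prediction is in turn limited by the information in the previous transcript. These two facts give recursion (2).

### 4.4 Discussion

For these tasks, the results support the design choice in [1]. Below the quadratic threshold, adapting only the true module under its prior is asymptotically optimal at every fixed horizon. Long horizons are unavoidable when $N=d$ and the noise is small.

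The results require isotropic Gaussian inputs and priors, and they exclude noiseless labels. Theorem 2 treats only fixed $L$, and we prove attainability only for regression. The exponents in Theorem 1 are not optimized, so the bound is informative only for large $d$.

## 5 Conclusions

For noisy Gaussian linear regression, finite-precision learners with subquadratic budgets cannot asymptotically adapt faster than tuned gradient descent. For smooth generalized linear tasks, they obey the AMP bound at every fixed horizon. Non-Gaussian priors, growing horizons for general likelihoods, and budgets of order $d^2$ remain open.

## Broader Impact

This work is theoretical. Its lower bounds concern a specific task distribution, and they do not rule out fast adaptation on tasks with more structure.

# Appendix

Appendix A analyzes short protocols and proves Proposition 2. Appendix B proves Theorem 2. Appendix C proves Proposition 1.

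## A Analysis of short protocols

### A.1 Notation and basic facts

Fix a short protocol with $(P-1)n\le\alpha d\le\bar\alpha d$, and a likelihood satisfying Assumption 1. In Appendices A and B, $N=Pn$. Let $X$ be the full input matrix, and let $X_{-b}$ omit block $b$. Put

$$\beta=n/d,\qquad \delta=\beta^{1/5}/\Gamma,\qquad \varepsilon=\Gamma^{3/2}\beta^{1/5}.$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{L^m}$ for moments. Constants $C$ depend only on $\bar\alpha$ and on the order of the moment.

**Scores.** Taylor's theorem gives $p(y\mid z+t)\ge p(y\mid z)e^{ts-\Gamma t^2/2}$. Integrating over $y$ yields $\mathbb E[e^{ts}\mid z]\le e^{\Gamma t^2/2}$. Given $z$, the score is therefore centered, with variance at most $\Gamma$ and $L^m$ norm at most $C\sqrt\Gamma$.

The same inequality with $t=-z$ gives $\mathrm{KL}(p(\cdot\mid z)\,\|\,p(\cdot\mid0))\le\Gamma z^2/2$. Hence

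$$I(D_b;\theta)\le n\Gamma/2. \tag{3}$$

**Gaussian matrices.** An $m\times m'$ standard Gaussian matrix has norm above $\sqrt m+\sqrt{m'}+t$ with probability at most $e^{-t^2/2}$ [21]. So $\|X\|$ has bounded moments, and each of

$$(\|X_b\|^2-1)_+,\qquad(\|X_{-b}X_b^\top\|^2-\alpha)_+,\qquad(\|X\|^2-C)_+ \tag{4}$$

has $L^2$ norm at most $C\sqrt\beta$. For the middle term, condition on $X_b$ and restrict $X_{-b}$ to the row space of $X_b$. The restriction is a Gaussian matrix with at most $\alpha d$ rows and $n$ columns.

**Transcripts.** The data sets that produce a given value of $\Pi_\ell$ form a product $\prod_b\mathcal R_b$. Here $\mathcal R_b$ is the set of values of $D_b$ consistent with that block's messages. Consequently the blocks are independent given $(\theta,\Pi_\ell)$. The transcript has likelihood $\prod_b\Lambda_b(\theta)$, where $\Lambda_b(\theta)=\mathbb P(D_b\in\mathcal R_b\mid\theta)$.

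For transcripts of positive probability, $\Lambda_b$ is positive and $C^2$. Differentiation under the integral is justified locally by $p(y\mid z+t)\le p(y\mid z)e^{ts+\Gamma t^2/2}$. Put

$$g_b=X_b^\top s_b,\qquad H_b=g_bg_b^\top+X_b^\top\mathrm{diag}(s_b')X_b .$$

Then $\mathbb E[g_b\mid\theta]=0$, $\mathbb E[H_b\mid\theta]=0$, and

$$u_b:=\nabla\log\Lambda_b=\mathbb E[g_b\mid\theta,\Pi_\ell],\qquad \nabla u_b=\mathbb E[H_b\mid\theta,\Pi_\ell]-u_bu_b^\top. \tag{5}$$

**Predicted scores.** For the analysis only, draw independent $\zeta_b\sim\mathcal N(0,I_n)$ and define

$$Z_b=\sqrt\delta\,s_b+\zeta_b,\qquad \bar s_b^{\,\ell}=\mathbb E[s_b\mid D_b,\Pi_{\ell-1},Z_b],\qquad w_b=X_b^\top\bar s_b^{\,\ell}.$$

Decompose $u_b=\bar u_b+a_b$, where $\bar u_b=\mathbb E[w_b\mid\theta,\Pi_\ell]$. The lengths of $s_b,\bar s_b^{\,\ell},g_b,w_b,u_b,a_b$ all have $L^m$ norm at most $C\sqrt{n\Gamma}$.

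The pairs $(D_b,\zeta_b)$ are independent given $(\theta,\Pi_\ell)$. So the conditional expectations in (5) and in $\bar u_b$ are unchanged if we also condition on other blocks.

**Integration by parts.** Let $\pi$ be a positive $C^1$ density, $\partial$ a directional derivative, and $\varphi$ a $C^1$ function. If $\varphi$, $\partial\varphi$ and $\varphi\,\partial\log\pi$ are integrable, then

$$\mathbb E_\pi[\partial\varphi+\varphi\,\partial\log\pi]=0. \tag{6}$$

The moment bounds above give integrability in every use below.

### A.2 A short message carries only the predicted score

**Lemma 1.** *For every round $\ell\ge1$ and every block, $\mathbb E|a_b|^2\le C\Gamma^{3/2}\beta^{2/5}n$.*

*Proof.* Let $r=s_b-\bar s_b^{\,\ell}$, so that $a:=a_b=\mathbb E[X_b^\top r\mid\theta,\Pi_\ell]$. Let $W$ consist of $\Pi_{\ell-1}$ and the message of block $b$ in round $\ell$. The set $\mathcal R_b$ is determined by $W$, so $a$ is a function of $(\theta,W)$. Put $\mathcal K=\sigma(D_b,\Pi_{\ell-1})=\sigma(D_b,W)$.

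Given $\mathcal K$, draw $n$ independent copies $(\theta^j,Z^j)$ of $(\theta,Z_b)$. Let $r^j,a^j$ be the corresponding values of $r,a$. Let $V$ be the orthogonal projector onto the span of the $a^j$, and put $T=\sum_jr^j(a^j)^\top$. Since $\mathbb E|a|^2=\mathbb E\langle X_ba,r\rangle$,

$$n\,\mathbb E|a|^2=\mathbb E\langle X_bV,T\rangle\le\big(\mathbb E\|X_bV\|_F^2\big)^{1/2}\big(\mathbb E\|T\|_F^2\big)^{1/2}. \tag{7}$$

*The first factor.* View $W$ as a conversation between a party holding $D_b$ and a party holding $(\theta,D_{-b})$. Conditioning on a function of one party's input and the earlier messages cannot increase the mutual information between the inputs [22]. This follows from the chain rule, one message at a time. With (3),

$$I(D_b;\theta\mid W)\le I(D_b;\theta,D_{-b}\mid W)\le I(D_b;\theta,D_{-b})=I(D_b;\theta)\le n\Gamma/2.$$

The projector $V$ is a function of $(W,\theta^1,\dots,\theta^n)$, and the copies are independent given $(D_b,W)$. Hence

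$$I(X_b;V)\le H(W)+n\,I(D_b;\theta\mid W)\le n^2+n^2\Gamma/2 .$$

If $V$ were independent of $X_b$, then given $V$ the variable $d\|X_bV\|_F^2$ would be chi-squared with at most $n^2$ degrees of freedom. We would then have $\mathbb E\exp(d\|X_bV\|_F^2/4)\le2^{n^2/2}$. The Donsker–Varadhan inequality therefore gives

$$\mathbb E\|X_bV\|_F^2\le\frac4d\Big(I(X_b;V)+\frac{n^2}2\Big)\le8\Gamma n\beta .$$

*The second factor.* In every direction, the conditional mean $\bar s_b^{\,\ell}$ estimates $s_b$ at least as well as $Z_b/\sqrt\delta$ does. Thus $\mathbb E[rr^\top\mid\mathcal K]\preceq\delta^{-1}I$. Applying Cauchy–Schwarz to each coordinate of $a$ gives

$$\|\mathbb E[ra^\top\mid\mathcal K]\|_F^2\le\delta^{-1}\mathbb E[|a|^2\mid\mathcal K].$$

Using $\Gamma\le1/\delta$, we obtain

$$\mathbb E\|T\|_F^2=n\,\mathbb E|r|^2|a|^2+n(n-1)\,\mathbb E\|\mathbb E[ra^\top\mid\mathcal K]\|_F^2\le Cn^3\Gamma/\delta .$$

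Substitution in (7) yields $\mathbb E|a|^2\le C\Gamma n\sqrt{\beta/\delta}$, which is the claim. ∎

Set $f_0=0$ and $f_\ell=N^{-1}\sum_b\mathbb E|\bar s_b^{\,\ell}|^2\le\Gamma$.

**Lemma 2.** *After round $\ell\ge0$,*

$$\frac1d\sum_b\mathbb E|u_b|^2\le\alpha f_\ell+C\varepsilon,\qquad\frac1N\sum_b\mathbb E|X_{-b}u_b|^2\le\alpha f_\ell+C\varepsilon .$$

*Proof.* For $\ell=0$ we have $u_b=0$. For $\ell\ge1$, conditional Jensen and (4) give

$$\mathbb E|\bar u_b|^2\le\mathbb E|w_b|^2\le\mathbb E|\bar s_b^{\,\ell}|^2+C\Gamma\sqrt\beta\,n.$$

Since $X_{-b}\bar u_b=\mathbb E[X_{-b}X_b^\top\bar s_b^{\,\ell}\mid\theta,\Pi_\ell,D_{-b}]$, they also give

$$\mathbb E|X_{-b}\bar u_b|^2\le\alpha\,\mathbb E|\bar s_b^{\,\ell}|^2+C\Gamma\sqrt\beta\,n.$$

By Lemma 1 and (4),

$$\mathbb E|a_b|^2+\mathbb E|Xa_b|^2\le C\Gamma^{3/2}\beta^{2/5}n. \tag{8}$$

Expand the squares in $u_b=\bar u_b+a_b$. By Cauchy–Schwarz, the cross terms are at most $C\Gamma^{5/4}\beta^{1/5}n\le C\varepsilon n$. Sum over $b$ and use $N/d\le\alpha+\beta$. ∎

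**Lemma 3.** *Every $\hat\theta(\Pi_L)$ satisfies $\mathbb E|\hat\theta-\theta|^2/d\ge(1+\alpha f_L+C\varepsilon)^{-1}$.*

*Proof.* We may take $\hat\theta$ to be the mean of the posterior $\pi\propto e^{-|\theta|^2/2}\prod_b\Lambda_b$. By (5) and (6),

$$\mathbb E|\nabla\log\pi|^2=-\mathbb E\,\Delta\log\pi=d+\sum_b\mathbb E|u_b|^2,\qquad -\mathbb E\langle\theta-\hat\theta,\nabla\log\pi\rangle=d.$$

Apply Cauchy–Schwarz and Lemma 2. ∎

### A.3 The posterior seen by one block

Let $i$ be a uniformly random example index, and let $b$ be its block. Put $\mathcal G=\sigma(i,D_b,\Pi_\ell,Z_b)$. The posterior of $\theta$ given $\mathcal G$ is

$$\pi(\theta)\propto e^{-|\theta|^2/2}\prod_{c\ne b}\Lambda_c(\theta)\prod_{j\in b}p(y_j\mid\langle x_j,\theta\rangle)\;e^{-|Z_b-\sqrt\delta s_b(\theta)|^2/2}. \tag{9}$$

Let $\partial$ differentiate in $\theta$ along $x_i$, with $\mathcal G$ held fixed. Define

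$$U=\sum_{c\ne b}\langle u_c,x_i\rangle,\qquad J=\sum_{c\ne b}\langle u_c,x_i\rangle^2 .$$

By (5) and conditional independence,

$$\partial U=-J+\mathbb E\Big[\sum_{c\ne b}x_i^\top H_cx_i\Bigm|\theta,\mathcal G\Big]. \tag{10}$$

The last term has mean zero, because $H_c$ is centered given $(\theta,x_i)$. Lemma 2 gives $\mathbb EJ\le\alpha f_\ell+C\varepsilon$.

### A.4 Proof of Proposition 2

In regression, $s_i=\Gamma(y_i-z_i)$. Also $\mathbb E|x_i|^2=1$ and $\mathbb E|X_bx_i|^2=1+(n+1)/d$. Equations (6), (9) and (10) give

$$\mathbb E(\partial\log\pi)^2=-\mathbb E\,\partial^2\log\pi=1+\mathbb EJ+(\Gamma+\delta\Gamma^2)\,\mathbb E|X_bx_i|^2\le\Gamma+A,$$

where $A=1+\alpha f_\ell+C_1\varepsilon$ for a constant $C_1$.

Let $\bar z_i=\mathbb E[z_i\mid\mathcal G]$. By (6), $-\mathbb E[(z_i-\bar z_i)\,\partial\log\pi]=1$. So $\mathbb E(z_i-\bar z_i)^2\ge1/(\Gamma+A)$, and

$$f_{\ell+1}=\Gamma-\Gamma^2\,\mathbb E(z_i-\bar z_i)^2\le\frac1{\nu^2+1/A}.$$

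Put $\Phi(A)=1+\alpha/(\nu^2+1/A)$, $A_\ell=1/v_\ell$ and $\hat A_\ell=1+\alpha f_\ell$. We have shown that

$$\hat A_{\ell+1}\le\Phi(\hat A_\ell+C_1\varepsilon),\qquad\text{while}\qquad A_{\ell+1}=\Phi(A_\ell).$$

The map $\Phi$ is increasing and bounded by $1+\alpha\Gamma$. It also satisfies $\Phi(tA)-1\le t(\Phi(A)-1)$ for $t\ge1$.

Let $\tau=C_1\varepsilon\alpha\Gamma$. If $\hat A_\ell\le(1+\tau)A_\ell$, then since $A_\ell\ge1$,

$$\hat A_{\ell+1}\le A_{\ell+1}+(\tau+C_1\varepsilon)(A_{\ell+1}-1)\le(1+\tau)A_{\ell+1}.$$

As $\hat A_0=A_0=1$, this bound holds for all $\ell$.

The best prediction from $(\Pi_L,x)$ is $\langle x,\mathbb E[\theta\mid\Pi_L]\rangle$. Lemma 3 now gives

$$R\ge\frac{v_L}{1+\tau+C\varepsilon}\ge v_L\big(1-C\Gamma^{5/2}\beta^{1/5}\big).\qquad∎$$

## B General likelihoods

Fix, for each $d$, a seed whose loss is at most the average. The reduction in Section 4.3 then gives short protocols with $n\to\infty$, $\beta\to0$ and $N/d\to\alpha$. Constants may now depend on $\Gamma$, and $\delta,\varepsilon\to0$.

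With $i,b$ random as in A.3, put $e_\ell=|\bar s_b^{\,\ell}|^2/n$. We prove the following two statements by alternating induction:

- $(\mathrm J_\ell)$: after round $\ell$, $(J-\gamma_\ell)_+\to0$ in probability.
- $(\mathrm E_\ell)$: $(e_\ell-F(\gamma_{\ell-1}))_+\to0$ in probability.

The second then also holds in $L^1$, since $e_\ell$ has bounded moments. Statement $(\mathrm J_0)$ holds because $J=0$.

### B.1 From predicted scores to information along a row

**Lemma 4.** *$(\mathrm E_\ell)$ implies $(\mathrm J_\ell)$. It also implies $(\sum_c|u_c|^2/d-\gamma_\ell)_+\to0$ in probability.*

*Proof.* Put $\lambda_c=|w_c|^2/d$, so that $\|\lambda_c\|_{L^4}\le C\beta$. By $(\mathrm E_\ell)$ and (4),

$$\mathbb E\Big(\sum_c\lambda_c-\gamma_\ell\Big)_+\to0. \tag{11}$$

Conditional Jensen and (8) give the second assertion.

For the first assertion, we show that

$$\mathbb E\Big|\sum_{c\ne b}\big(\langle w_c,x_i\rangle^2-\lambda_c\big)\Big|\to0. \tag{12}$$

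The vector $w_c$ may depend on $x_i$, but it lies in the row space of $X_c$. We argue uniformly over that space.

For a unit vector $\omega$, write $t_j(\omega)=d\langle\omega,x_j\rangle^2$. Fix $K$, and put

$$\chi(t)=\min(t,K)-\mathbb E\min(G^2,K),\qquad\rho_K=\mathbb E(G^2-K)_+.$$

Then $|\chi|\le K$ and $|t-1-\chi(t)|\le(t-K)_++\rho_K$. For $c\ne c'$, let $\omega,\omega'$ range over unit vectors in the row spaces of $X_c,X_{c'}$. Define

$$\kappa_c=\sup_\omega\frac1N\sum_{j\notin c}(t_j(\omega)-K)_+,\qquad \kappa_{cc'}=\sup_{\omega,\omega'}\Big|\frac1N\sum_{j\notin c\cup c'}\chi(t_j(\omega))\chi(t_j(\omega'))\Big|.$$

Condition on $X_c,X_{c'}$. The other rows, projected on their joint row space, are independent Gaussians in dimension at most $2n=o(N)$. Intersections of two half-spaces there have VC dimension $O(n)$. By the Vapnik–Chervonenkis theorem, the empirical distribution functions of $\sqrt d(\langle\omega,x_j\rangle,\langle\omega',x_j\rangle)$ approach their Gaussian counterparts in probability, uniformly in $\omega,\omega'$. The two row spaces are independent and have dimension $o(d)$, so $\sup|\langle\omega,\omega'\rangle|\to0$ in probability.

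It follows that the bounded variable $\kappa_{cc'}$ tends to zero in $L^2$. Likewise, the average of $\min(t_j(\omega),K)$ tends uniformly to $1-\rho_K$. The Gaussian norm bound shows that the average of $t_j(\omega)$ is uniformly at most $1+o(1)$, with error in $L^2$. Subtracting gives $\limsup\|\kappa_c\|_{L^2}\le\rho_K$.

The average over $i$ of the absolute value in (12) is at most

$$\sum_c\lambda_c(\kappa_c+\rho_K)+\Big(K^2\sum_c\lambda_c^2+\sum_{c\ne c'}\lambda_c\lambda_{c'}\kappa_{cc'}\Big)^{1/2}.$$

Since $P=O(1/\beta)$, Hölder's inequality bounds its expectation by $C\rho_K+o(1)$. Letting $K\to\infty$ proves (12).

Finally, conditional Jensen gives

$$\sum_{c\ne b}\langle\bar u_c,x_i\rangle^2\le\mathbb E\Big[\sum_{c\ne b}\langle w_c,x_i\rangle^2\Bigm|\theta,\mathcal G\Big].$$

By (11) and (12), the excess of the left side over $\gamma_\ell$ tends to zero in $L^1$. By (8), $\mathbb E\sum_c\langle a_c,x_i\rangle^2\to0$. The triangle inequality for $\sqrt J$ gives $(\mathrm J_\ell)$. ∎

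### B.2 From information along a row to the next prediction

**Lemma 5.** *$(\mathrm J_\ell)$ implies $(\mathrm E_{\ell+1})$.*

*Proof.* Write $\gamma=\gamma_\ell$, $z=z_i$ and $y=y_i$.

*Step 1: derivatives.* Condition on $(\theta,i,x_i)$. For $c\ne b$, the variable $\langle g_c,x_i\rangle$ is a sum of $n$ independent centered terms, each of $L^m$ norm $O(|x_i|/\sqrt d)$. Unconditionally, its $L^m$ norm is therefore $O(\sqrt\beta)$. By Jensen, the same holds for $\langle u_c,x_i\rangle$.

Under the same conditioning, the variables $x_i^\top H_cx_i$ are independent and centered. Each has $L^2$ norm $O(\beta)$, so their sum has $L^2$ norm $O(\sqrt\beta)$.

We claim that, with errors tending to zero in $L^1$,

$$\partial z=1+o(1),\quad\partial U=-J+o(1),\quad\partial J=o(1),\quad\partial\log\pi=U-z+s(y,z)+o(1). \tag{13}$$

The first holds because $\partial z=|x_i|^2$, and the second follows from (10). For the third,

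$$\partial J=2\sum_{c\ne b}\langle u_c,x_i\rangle\,x_i^\top\nabla u_c\,x_i$$

has $L^1$ norm $O(P\beta^{3/2})=O(\sqrt\beta)$. For the fourth, (9) gives

$$\partial\log\pi=U-z+|x_i|^2s_i+\sum_{j\in b,\,j\ne i}s_j\langle x_j,x_i\rangle+\sqrt\delta\sum_{j\in b}\zeta_js_j'\langle x_j,x_i\rangle .$$

The last two terms have $L^2$ norms $O(\sqrt\beta)$ and $O(\sqrt\delta)$.

*Step 2: a weak limit.* Let $\bar s=\mathbb E[s_i\mid\mathcal G]$, $e=e_{\ell+1}$ and $\xi=(y,\bar s,e)$. The triple $\xi$ is $\mathcal G$-measurable. The variable $U$ is a conditional expectation of $\sum_{c\ne b}\langle g_c,x_i\rangle$, so it is bounded in $L^2$. Thus $(z,U,J,\xi)$ is tight.

Take any subsequential limit, and denote it by the same letters. It has four properties.

- $0\le J\le\gamma$, by $(\mathrm J_\ell)$.
- $z\sim\mathcal N(0,1)$, $y\sim p(\cdot\mid z)$, and $(z,y)$ is independent of $e$. Indeed, $e$ is common to a whole block, and the empirical law of $(z_j,y_j)$ in a block converges to a deterministic limit.
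- $\mathbb E[s(y,z)\mid\xi]=\bar s$.
- $\mathbb E[\bar s^2\mid e]=e$.

The last two hold before the limit, and pass to it by uniform integrability.

Apply (6) to a compactly supported $C^1$ function $\varphi(z,U,J,\xi)$ and use (13). In the limit,

$$\mathbb E\big[\varphi_z-J\varphi_U+\varphi\cdot(U-z+s(y,z))\big]=0.$$

Change variables to $h=U+Jz$. For every such function of $(z,h,J,\xi)$,

$$\mathbb E\big[\varphi_z+\varphi\cdot(h-(1+J)z+s(y,z))\big]=0.$$

Take product test functions. For almost every $(h,J,\xi)$, the conditional law of $z$ divided by

$$e^{hz-(1+J)z^2/2}\,p(y\mid z)$$

has distributional derivative zero. The conditional density is therefore proportional to this expression.

*Step 3: identifying the experiment.* With a fresh standard normal $G$, set

$$h'=h+(\gamma-J)z+\sqrt{\gamma-J}\,G.$$

By Bayes' rule, the density of $z$ given $(h',h,J,\xi)$ is

$$e^{h'z-(1+\gamma)z^2/2}\,p(y\mid z)/\mathcal Z(h',y), \tag{14}$$

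where $\mathcal Z$ normalizes. This depends only on $(h',y)$.

Given $(y,e)$, the density of $z$ is $c(y)e^{-z^2/2}p(y\mid z)$. Let $\mu_{y,e}$ be the conditional law of $h'$. Averaging (14) and cancelling $p(y\mid z)$ gives

$$\int e^{h'z}\,\frac{\mu_{y,e}(dh')}{\mathcal Z(h',y)}=c(y)\,e^{\gamma z^2/2}\quad\text{for almost every }z.$$

By uniqueness of Laplace transforms, this equation determines $\mu_{y,e}$. The scalar experiment of Section 3 satisfies (14) and the same equation. Hence, given $e$, the triple $(z,y,h')$ has the law of $(z,y,h_\gamma)$.

Let $m(h',y)$ be the mean of $s(y,z)$ under (14). Then $\bar s=\mathbb E[m\mid\xi]$, and

$$e=\mathbb E[\bar s^2\mid e]\le\mathbb E[m^2\mid e]=F(\gamma).$$

This holds for every subsequential limit, which proves $(\mathrm E_{\ell+1})$. ∎

### B.3 Proof of Theorem 2

Lemmas 4 and 5 give $(\mathrm E_L)$. So $\limsup\alpha f_L\le\gamma_L$, and Lemma 3 proves (a).

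For (b), let $x$ be the test input. Put $z=\langle x,\theta\rangle$, $U=\sum_c\langle u_c,x\rangle$ and $J=\sum_c\langle u_c,x\rangle^2$, with $u_c$ taken after round $L$.

We have $\mathbb E[g_cg_c^\top\mid\theta]\preceq\Gamma\beta I$. For $c\ne c'$, conditional independence and Jensen give

$$\mathbb E\langle u_c,u_{c'}\rangle^2\le\mathbb E\langle g_c,g_{c'}\rangle^2\le\Gamma^2\beta^2d.$$

Since $x$ is independent of the $u_c$,

$$\mathbb E\Big(J-\frac1d\sum_c|u_c|^2\Big)^2=\frac2{d^2}\sum_{c,c'}\mathbb E\langle u_c,u_{c'}\rangle^2=O(\beta).$$

By Lemma 4, $(J-\gamma_L)_+\to0$ in probability.

Now repeat the proof of Lemma 5 with $\mathcal G=\sigma(x,\Pi_L)$ and $\xi=\hat y$. The posterior is proportional to $e^{-|\theta|^2/2}\prod_c\Lambda_c$, so (13) holds without the term $s(y,z)$. In every subsequential limit, the density of $z$ given $(h',\hat y)$ is proportional to $e^{h'z-(1+\gamma_L)z^2/2}$.

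Since $z\sim\mathcal N(0,1)$, the Laplace transform argument shows that $(z,h')$ has the law of $(z,h_{\gamma_L})$. Also, $z$ and $\hat y$ are independent given $h'$. The limiting loss is therefore at least $\mathbb E\min_a\mathbb E[\mathcal L(a,z)\mid h']$. ∎

## C Learners that attain the bounds

The expected spectral law of $X^\top X$ converges, with all moments, to the Marchenko–Pastur law $\mu$ with mean and variance $\alpha$. The Jacobi matrix of $\mu$ has diagonal $(\alpha,\alpha+1,\alpha+1,\dots)$ and off-diagonal entries $\sqrt\alpha$. It equals $M^\top M$, where $M$ acts on the standard basis by

$$M\mathbf e_1=\sqrt\alpha\,\mathbf e_1,\qquad M\mathbf e_j=\mathbf e_{j-1}+\sqrt\alpha\,\mathbf e_j\quad(j\ge2).$$

*Proof of Proposition 1(a).* For a polynomial $q$ of degree below $L$, the estimator $q(X^\top X)X^\top y$ has limiting risk

$$\int\big[(1-\lambda q)^2+\nu^2\lambda q^2\big]d\mu=|\mathbf e_1-M^\top c|^2+\nu^2|c|^2,\qquad c=Mq(M^\top M)\mathbf e_1. \tag{15}$$

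As $q$ varies, $c$ ranges over the span of $\mathbf e_1,\dots,\mathbf e_L$. The right side equals

$$(1-\sqrt\alpha c_1)^2+\sum_{j<L}(c_j+\sqrt\alpha c_{j+1})^2+c_L^2+\nu^2\sum_{j\le L}c_j^2 .$$

Call its minimum $V_L$, with $V_0=1$. Minimizing first over $c_2,\dots,c_L$ and using homogeneity gives

$$V_L=\min_{c_1}\big[(1-\sqrt\alpha c_1)^2+(\nu^2+V_{L-1})c_1^2\big].$$

This is recursion (1), so $V_L=v_L$.

Put $t=\lambda+\nu^2$ and $r(t)=1-tq(\lambda)$. The integrand in (15) equals

$$\nu^2/t+(\lambda/t)\,r(t)^2. \tag{16}$$

Factor an optimal $r$ as $\prod_{j\le L}(1-\eta_jt)$ with $\eta_j\in\mathbb C$. Replacing $\eta_j$ by $\max(\operatorname{Re}\eta_j,0)$ does not increase $|1-\eta_jt|$ for $t>0$. So some optimal $r$ has all $\eta_j\ge0$. Gradient descent with these step sizes produces exactly the corresponding estimator.

To meet the precision limit, clip each per-example gradient entry to $[-d,d]$ and round it to a multiple of $d^{-3}$. With probability $1-e^{-\Omega(d)}$, we have $\|X\|=O(1)$ and $|y|=O(\sqrt d)$. On this event no clipping occurs for large $d$, and rounding changes the final iterate by $O(d^{-3/2})$. Off the event, clipping keeps the iterates polynomially bounded. The limiting risk is unchanged. ∎

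*Proof of Proposition 1(b).* Let $\psi(x,y)$ list $yx$ and the upper triangle of $xx^\top$, clipped and rounded as above. It is the gradient of the inner loss $w\mapsto\langle w,\psi(x,y)\rangle$.

On the same event, the sum gives $X^\top y$ and $X^\top X$ with error $O(1/d)$ in norm. Replace the matrix by its positive semidefinite part, which keeps the output polynomially bounded on every event. Use these estimates to compute the posterior mean $(X^\top X+\nu^2I)^{-1}X^\top y$.

The risk tends to the limiting Bayes risk $\int\nu^2/(\lambda+\nu^2)\,d\mu$. By (16), every $v_L$ is at least this value. Taking $r(t)=(1-\eta t)^L$ with small $\eta>0$ shows that $v_L$ converges to it. ∎
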